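# From Bayesian Networks to Acyclic Boolean CP-nets: Optimal Code-Length Guarantees under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

A CP-net can be learnt from a sales history by minimizing its normalized mean code length (NMCL), which is NP-hard. A common shortcut is to convert a Bayesian network, declaring the most probable value of each attribute to be the preferred one. In this article, we determine what this shortcut guarantees over boolean attributes, and whether more can be achieved. If the distribution of a Bayesian network admits a preference relation of NMCL ℓ ≤ 1/2, the converted CP-net has NMCL at most h(ℓ)/2, where h is the binary entropy. Our main result is that this guarantee is optimal at every ℓ in (0, 1/2). Under the Unique Games Conjecture, improving it by any constant is NP-hard under randomized reductions, even if the learner may return an acyclic or conditionally acyclic CP-net with any number of parents. In the same sense, with only a sales history as input, it is hard to beat the trivial NMCL of 1/2 using acyclic CP-nets with logarithmically many parents, even when the optimum is close to 0. It is also hard to approximate the minimum description length over all acyclic CP-nets within any constant factor. These are worst-case results, with no assumption on how the sales are distributed.

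## 1 Introduction

A product configurator must propose default values for many attributes while the customer waits. Acyclic conditional preference networks (CP-nets) [Boutilier et al., 2004] are attractive for this task, because one pass over the network completes any partial choice. The difficulty is to obtain the network, since vendors usually record only what was sold.

Gimenez and Mengin [2024] proposed to select the CP-net that best compresses past sales. The code of a product is the smallest set of choices from which the network reconstructs it, and the *normalized mean code length* (NMCL) is the average fraction of attributes in this code. They proved that minimizing it exactly is NP-complete, and used hill climbing. In their experiments, converting a Bayesian network into a CP-net did almost as well. They saw no evident link between the NMCL and the likelihood, and left the justification of the conversion as an open problem.

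We show that, as a worst-case guarantee on the NMCL, the conversion is the best one can hope for. Our contributions, for boolean attributes, are:

- a bound of h(ℓ)/2 on the NMCL obtained by converting an exact Bayesian network, where ℓ is the best NMCL of any preference relation (Proposition 1);
- a matching hardness result for every ℓ in (0, 1/2), which covers acyclic and conditionally acyclic CP-nets of any size (Proposition 2);
- when no Bayesian network is supplied, the hardness of beating NMCL 1/2 with acyclic CP-nets having O(log n) parents, and of approximating the description length of acyclic CP-nets within any constant (Proposition 3).

The hardness results assume the Unique Games Conjecture and use randomized reductions. Proposition 1 combines classical inequalities. Proposition 2 is the main result.

## 2 Related work

Bigot et al. [2014] and Khoshkangini et al. [2018] derive CP-nets from Bayesian networks. The closest result to ours is the NP-completeness proof of Gimenez and Mengin [2024], which concerns exact minimization and says nothing about the attainable approximation.

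The code length of an acyclic CP-net counts the mistakes made when the attributes are predicted one after the other. Choosing the order of such predictions is known as self-directed learning [Goldman and Sloan, 1994] or scandiction [Merhav and Weissman, 2003]. Cohen et al. [2007] bound the loss due to a suboptimal order by comparing every order with the entropy. Proposition 1 is essentially their argument. To cover all preference relations, we add the polynomial argument that Samei et al. [2014] use for teaching sets. These works do not ask whether an efficient algorithm can improve on the entropy bound.

Under the Unique Games Conjecture [Khot, 2002], no ordering constraint satisfaction problem of constant arity can be approximated better than by a random order [Guruswami et al., 2011]. Svensson [2013] proves a near-complete gap for the directed feedback vertex set problem, and our Lemma 1 is a bounded in-degree form of his theorem. A recent preprint [OpenAI, 2026] obtains constant-factor hardness for that problem without the conjecture, but this statement alone does not give the gap and the degree bound that we need. Harviainen et al. [2026] give inapproximability results for score-based structure learning of Bayesian networks. In Proposition 2, by contrast, an exact Bayesian network is given to the learner.

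Our two reductions maintain a set of attributes that are treated as already known. We borrow this idea from closure arguments in proof complexity [Alekhnovich et al., 2005].

## 3 Background

**Combinatorial domain** Let 𝒳 be a set of n boolean attributes. An *alternative* o assigns a value to each attribute, and o[U] is its restriction to U. Logarithms are in base 2, H is the Shannon entropy, and h(x) = −x log x − (1−x) log(1−x).

**Preference relations and codes** A preference relation ≻ is a linear order on the alternatives. For a partial instantiation u, opt(u, ≻) is the best alternative that extends u. The code length len(≻, o) is the least size of a set U such that opt(o[U], ≻) = o. For a distribution p,

$$NMCL_p(\succ)=\frac1n\,E_{o\sim p}[\mathrm{len}(\succ,o)],\qquad \ell^*(p)=\min_{\succ}NMCL_p(\succ).$$

For a sales history D, that is, a multiset of alternatives, $NMCL_D$ refers to the empirical distribution.

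**CP-nets** A CP-net φ gives each attribute X a set Pa(X) of other attributes, its parents, and a preferred value for each instantiation of Pa(X). An alternative *violates* X if it does not give X this value. Flipping a violated attribute improves the alternative. The CP-net is *acyclic* if its parent graph is.

An *LP-tree* is here a decision tree, of any size, in which every branch contains every attribute once and every node has a preferred value. It ranks two alternatives according to the node at which their branches split. We call a CP-net *sequential* if some LP-tree agrees with it on all pairs of alternatives that differ in one attribute. Acyclic CP-nets are sequential. So are conditionally acyclic ones [Wilson, 2011], whose graphs may contain cycles.

In a sequential CP-net, the optimal completion of u is found by descending the tree and taking the preferred value wherever u is silent. Indeed, any other completion can be improved at the first node where it deviates. Hence, for every linear order compatible with φ, the code length of o is the number of attributes that o violates. We write len(φ, o) for this number, and define the NMCL of φ accordingly. Preferring the most frequent value of each attribute, with no parents, gives an NMCL of at most 1/2. Thus ℓ\*(p) ≤ 1/2.

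**Description length** For an acyclic boolean CP-net, the cost used by Gimenez and Mengin [2024] is L(φ) + L(D|φ), where

$$L(\varphi)=\sum_{X}\Big(2^{|Pa(X)|}+O\big((1+|Pa(X)|)\log n\big)\Big),\qquad L(D|\varphi)=\sum_{o\in D}\Big(\log\binom{n}{\mathrm{len}(\varphi,o)}+O(\log n)\Big).$$

The O(·) terms are nonnegative.

**Hardness** We call a gap problem *UG-hard* if the Unique Games Conjecture implies that it is NP-hard under bounded-error randomized polynomial-time reductions. We use one external hardness result.

An *ordering constraint* is a tuple of K distinct variables, one of which is its *head*. A linear order satisfies it if the head comes after the other K−1 variables. By Guruswami et al. [2011], for all K ≥ 2 and ζ > 0, it is UG-hard to distinguish the following two cases for a list of such constraints:

- some order satisfies a fraction at least 1−ζ of the list;
- every order satisfies a fraction at most 1/K + ζ.

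Weights on the constraints can be replaced by repetitions, at an arbitrarily small cost in ζ.

## 4 Converting Bayesian networks to CP-nets

Let p be a distribution and G an acyclic graph on 𝒳. Let $p_G$ be the Bayesian network with graph G whose tables are the conditional probabilities of p. The *converted* CP-net $\varphi_G$ has graph G and prefers a most probable value in each context. It is computed in time linear in the size of the tables.

**Example 1.** *Let A be true with probability 0.8, and let B equal A with probability 0.8, whatever the value of A. The graphs A → B and B → A both represent this distribution exactly. The first converts to a CP-net of NMCL 0.2, and the second to one of NMCL 0.26.*

The likelihood therefore does not determine the NMCL. It does bound it.

**Proposition 1.** *For every p and every acyclic graph G,*

$$NMCL_p(\varphi_G)\le \frac{h(\ell^*(p))}{2}+\frac{KL(p\,\|\,p_G)}{2n}.$$

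*In particular, converting a Bayesian network that represents p gives an NMCL of at most h(ℓ\*(p))/2.*

*Proof.* By concavity, min(x, 1−x) ≤ h(x)/2. Applying this in each context gives

$$2n\,NMCL_p(\varphi_G)\le\sum_X H(X\mid Pa(X))=H(p)+KL(p\,\|\,p_G).$$

It remains to show that H(p) ≤ n h(ℓ\*(p)).

Let ≻ attain ℓ\*(p). For each alternative o, let $P_o$ be the indicator function of the alternatives that extend a shortest code of o. It is a multilinear polynomial of degree len(≻, o). We have $P_o(o)=1$, and $P_o(o')=0$ whenever o′ ≻ o, so these polynomials are linearly independent. Hence at most $\sum_{j\le r}\binom nj$ alternatives have code length at most r.

Sort the alternatives by code length, and the vectors of {0,1}ⁿ by their number of ones. Matching the two lists gives a bijection π such that π(o) has at most len(≻, o) ones. Let $x_i$ be the probability that coordinate i of π(o) is 1. The average of the $x_i$ is at most ℓ\*(p) ≤ 1/2, so

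$$H(p)=H(\pi(o))\le\sum_i h(x_i)\le n\,h(\ell^*(p)).\qquad\square$$

The conversion makes no attempt to choose a good graph, and its bound exceeds the optimum ℓ by a factor of about ½ log(1/ℓ) for small ℓ. One might expect a search over graphs to do much better. The next section shows that, in the worst case and under the conjecture, it cannot.

## 5 Hardness results

We first isolate the graph problem from which both reductions start. We then treat learning from a Bayesian network, and learning from sales alone.

### 5.1 Acyclic sets in graphs of bounded in-degree

A set of vertices is *acyclic* if it induces no directed cycle.

**Lemma 1.** *For every δ in (0, 1/2) there is a Δ such that the following is UG-hard. Given a loopless digraph G with N vertices and in-degree at most Δ, distinguish between:*

- *YES: some acyclic set has at least (1−δ)N vertices;*
- *NO: every acyclic set has at most δN vertices.*

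*Proof.* Let K = ⌈16/δ⌉. Choose s with $2^{s\delta/4}\ge4(4sK+1)$, and put Δ = sK and ζ = δ/(16s). Take a list of m ordering constraints, repeated so that m is large and there are at most δm/4 variables.

Each variable gets one vertex, called a *copy*, for each constraint of which it is the head. A variable that is never a head gets a single *spare* copy. A *probe* of a non-spare copy a of v is drawn as follows: pick a uniform constraint with head v, then a uniform copy of each of its other variables. Draw s independent probes for each non-spare a, and add arcs from their vertices to a. An order of the vertices *satisfies* a probe of a if all the vertices of the probe precede a.

Suppose that an order of the variables satisfies a fraction 1−ζ of the constraints, and order the copies accordingly. The expected number of vertices with an unsatisfied probe is at most sζN. With probability at least 15/16 there are at most δN of them, and the other vertices form an acyclic set.

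Suppose now that every order satisfies a fraction at most 1/K + ζ ≤ δ/8. For an order σ of the vertices, let $\rho_a$ be the probability that σ satisfies a fresh probe of a. Choosing one uniform copy of each variable turns σ into a random order of the variables. The expected fraction of constraints that this order satisfies is the average of $\rho_a$ over the non-spare vertices. So at most δN/4 vertices have $\rho_a>1/2$.

Let E be the event that G has an acyclic set of more than δN vertices. On E, let σ list the complement of this set first, and then the set in topological order. There is then a set A of at least δN/2 non-spare vertices with $\rho_a\le1/2$ whose probes are all satisfied.

Draw an independent second family of probes. Given the first family, on E, the order σ fails at least sδN/4 second-family probes of A with probability at least 1/2. Therefore Pr(E) ≤ 2 Pr(E′), where E′ is the event that, for some σ and A, all first-family probes of A are satisfied and at least sδN/4 second-family probes of A are not.

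Pair the corresponding probes of the two families, and exchange each pair independently with probability 1/2. This preserves their distribution. Condition on the pairs. For fixed A and σ, the condition in E′ has probability at most $2^{-s\delta N/4}$, since every unsatisfied probe of A must fall in the second family.

The order σ matters only through the acyclic orientation that it induces on the at most 2ΔN edges of all the probes. An acyclic orientation is determined by its in-degrees, as one sees by removing sources repeatedly. So there are at most $\prod_a(\deg a+1)\le(4\Delta+1)^N$ of them, and

$$\Pr(E)\le2\big(2(4\Delta+1)2^{-s\delta/4}\big)^N\le2^{1-N}.\qquad\square$$

This is our only use of the Unique Games Conjecture. From now on, N is assumed to be large.

### 5.2 The conversion is optimal

**Proposition 2.** *For every ℓ in (0, 1/2) and ε > 0 there is a k such that the following is UG-hard. Given a Bayesian network over boolean attributes, with at most k parents per node and distribution p, distinguish between:*

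- *YES: some acyclic CP-net with at most k parents per node has $NMCL_p\le\ell$;*
- *NO: every sequential CP-net, of any size, has $NMCL_p\ge h(\ell)/2-\varepsilon$.*

The distribution that we build has entropy about h(ℓ)n. In the YES case, a hidden order spreads this entropy evenly, so that about a fraction ℓ of the attributes are mispredicted. In the NO case, every order concentrates it on about h(ℓ)n attributes, about half of which are then mispredicted.

*Proof.* **Parameters.** Choose η > 0 such that λ = ℓ − 2η is positive and h(λ)/2 − 2η ≥ h(ℓ)/2 − ε. Put

$$\gamma=\eta^2/4,\qquad\delta=\gamma^2/2,\qquad q=\lceil8/\gamma^2\rceil,\qquad T=\lceil1/\eta\rceil.$$

Let G and Δ be given by Lemma 1 for this δ. Let B be the set of vectors of $\{0,1\}^b$ with at most λb ones, where the constant b is large enough that

$$\log|B|\ge(h(\lambda)-\eta)b,\qquad 2^b\ge2q,\qquad\Delta+2+q\log(q+1)\le\gamma b.\tag{1}$$

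Put κ = b − log|B| − 1. Since λ < 1/2, we have 0 ≤ κ ≤ b.

**The Bayesian network.** For each vertex v of G and each *layer* t in {0, …, T}, create a *block* (v, t) of b attributes. There are M = N(T+1) blocks and n = Mb attributes.

Each block c = (v, t) with t < T carries a *check*, also denoted c. Its *inputs* are

$$In(c)=\{(v,t+1)\}\cup\{(u,t):u\to v\text{ in }G\},$$

and its *scope* is In(c) ∪ {c}. Draw a function $F_c$ from the instantiations of In(c) to $\{0,1\}^b$ as follows. For each instantiation of the blocks (u, t), let $F_c$ apply an independent uniform permutation of $\{0,1\}^b$ to the value of (v, t+1). Different checks are independent. An alternative o *passes* c if

$$o[c]\oplus F_c(o[In(c)])\in B.$$

Let p be uniform on the set Ω of alternatives that pass every check.

Given layer t, the check (v, t) leaves exactly |B| values for the block (v, t+1), and involves no other block of layer t+1. So under p, layer 0 is uniform, and each later block is uniform on its |B| admissible values, independently given the preceding layer. Generating each block bit by bit gives a Bayesian network for p with at most k = (Δ+2)b parents per node. Its tables have constant size. Moreover,

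$$\log|\Omega|=n-(\kappa+1)NT\ \ge\ M\log|B|\ \ge\ (h(\lambda)-\eta)n.\tag{2}$$

**The YES case.** Let A be an acyclic set of at least (1−δ)N vertices. For each block c = (v, t) with v in A and t < T, give the attributes of c the attributes of In(c) as parents, and let their preferred values be $F_c(o[In(c)])$. The other attributes have no parents.

This CP-net is acyclic: list the layers by decreasing t and, within a layer, put the vertices outside A first and then A in topological order. An alternative of Ω violates at most λb attributes in each block that has parents. The other blocks form a fraction at most δ + 1/(T+1) ≤ 2η. So the NMCL is at most ℓ.

**The NO case: an encoding.** Assume from now on that every acyclic set of G has at most δN vertices. Fix a sequential CP-net φ and an LP-tree τ that agrees with it.

For a set U of blocks and a set Q of attributes, let e(U) be the number of checks whose scope is contained in U. Let $f_Q(U)$ be the number of attributes of the blocks of U that are not in Q. Define

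$$g_Q(U)=\kappa\,e(U)-f_Q(U)-\gamma b|U|.$$

This compares the information supplied by the checks within U with the number of unknown bits.

Algorithm 1 encodes an alternative o of Ω. It is used only in the analysis. We call each set W of line 7 a *batch*. Its *list* Λ(W) consists of the instantiations of W that agree with o on Q and that, together with o[U], pass every check whose scope is contained in U′ = U ∪ W. The batch *closes* the checks whose scope is contained in U′ but not in U.

**Algorithm 1:** Encoding an alternative along an LP-tree

```
Data: an LP-tree τ, an alternative o ∈ Ω
Result: a bit string and a sequence of indices
1  Q ← ∅; U ← ∅
2  for each attribute X on the branch of o, from the root, do
3      if X is in no block of U then
4          add X to Q; write bit 1 if o violates X, and 0 otherwise
5          U′ ← the first maximizer of g_Q among the supersets of U
6          if g_Q(U′) > g_Q(U) then
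7              W ← U′ \ U
8              write the index of o[W] in Λ(W)
9              U ← U′
```

A decoder that knows τ and the functions $F_c$ can replay this algorithm. At each step it knows o on Q and on U, which suffices to follow the branch and to compute the next list. So the output determines o.

**The bit string is short.** Between iterations, U maximizes $g_Q$ among its supersets. This holds initially because e(U) ≤ |U| and κ ≤ b, and lines 5–9 restore it. Line 4 leaves $g_Q(U)$ unchanged and raises any other value of $g_Q$ by at most 1. So each batch raises $g_Q(U)$ by at most 1.

There are at most M batches. At the end, the set of all blocks therefore has value at most M:

$$\kappa NT-(n-|Q|)-\gamma n\le M.$$

By (1) and (2),

$$|Q|\le\log|\Omega|+2M+\gamma n\le\log|\Omega|+2\gamma n.\tag{3}$$

We record one more consequence of line 5. For every subset J of a batch W, we have $g_Q(U')\ge g_Q(U'\setminus J)$, that is,

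$$\kappa\cdot\#\{\text{checks closed by }W\text{ whose scope meets }J\}\ \ge\ f_Q(J)+\gamma b|J|.\tag{4}$$

No attribute of W enters Q later, so (4) also holds for the final Q. From now on Q denotes this final set.

**The lists are short.** We claim that, with probability at least $1-2^{-n}$ over the functions $F_c$, every tree τ and every o in Ω satisfy

$$\prod_{W}|\Lambda(W)|\le2^{2\gamma n}.\tag{5}$$

Consider a run of the algorithm, and define alternatives $y^0=o,y^1,\dots,y^q$ as follows. Outside the batches, they all equal o. A block is *new in round j* if its value in $y^j$ differs from each of its values in $y^0,\dots,y^{j-1}$. On each batch W, choose $y^j[W]$ in Λ(W) so as to maximize the number of new blocks. Let $J_j$ be the set of all blocks that are new in round j. Then $|J_1|\ge\dots\ge|J_q|$.

By the choice of $y^q$, a member of Λ(W) has at most $|J_q\cap W|$ blocks whose value does not occur in rounds 0 to q−1. Hence

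$$|\Lambda(W)|\le(q+1)^{|W|}\,2^{b|J_q\cap W|}.$$

By (1), inequality (5) follows if $|J_q|\le\gamma M$. Suppose instead that $|J_q|>\gamma M$.

For a check c closed by W and 1 ≤ j ≤ q, the *test* (c, j) is the instantiation of the scope of c that uses $y^j$ inside W and o outside W. Every test passes its check, by the definition of Λ(W). Call the test *fresh* if In(c) meets $J_j\cap W$. The fresh tests of one check evaluate $F_c$ at pairwise distinct arguments. Let $a_j$ be the number of fresh tests in round j.

Fix j and apply (4) to $J=J_j\cap W$ for every batch W. Call a check *stale* if it is counted in (4) but its test (c, j) is not fresh. A stale check c closed by W lies itself in $J_j\cap W$, and has no input there. So if another stale check c′ is an input of c, then c′ lies in a strictly earlier batch than c.

It follows that the stale checks of each layer form an acyclic set of G. There are thus at most δM stale checks, and this is the only place where the NO assumption is used. Summing (4) over the batches gives

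$$\kappa a_j\ \ge\ f_Q(J_j)+\gamma b|J_j|-\delta n\ \ge\ f_Q(J_j)+\gamma^2n/2.$$

Summing over the q rounds gives

$$\kappa\sum_j a_j\ \ge\ \sum_j f_Q(J_j)+4n.\tag{6}$$

We now show that so many fresh tests are unlikely to pass. The *outline* of the above data consists of:

- the alternative o and the set Q;
- for each check, the part of its scope that lies in the batch closing it, taken to be empty if there is no such batch;
- for each block and each round j ≥ 1, either the label "new" or an earlier round in which the block has the same value.

By (1), there are at most $2^{2n}\,2^{(\Delta+2)M}(q+1)^{qM}\le2^{3n}$ possible outlines. They can be listed without reference to τ or to the functions $F_c$.

An outline determines the sets $J_j$ and which tests are fresh, and hence whether (6) holds. Since the $y^j$ agree with o on Q, it is compatible with at most $2^{\sum_j f_Q(J_j)}$ sequences $y^1,\dots,y^q$. An outline and a compatible sequence determine all the tests.

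Fix an outline satisfying (6) and a compatible sequence. Expose the values of the $F_c$ at the fresh tests, one at a time. Each is a value at a new argument, and fewer than q values of the same $F_c$ have been exposed before it. So each fresh test passes with conditional probability at most

$$\frac{|B|}{2^b-q}\le2^{-\kappa}.$$

By (6), a union bound over the compatible sequences gives probability at most $2^{-4n}$ for each outline. A union bound over the outlines proves the claim.

**Counting the short codes.** Assume (5), and put R = min(n, ⌊log|Ω| + 2γn⌋). Then R ≥ log|Ω|. By (3), every bit string written by Algorithm 1 can be padded with zeros to length R. The padded string of o has at most len(φ, o) ones.

Fix a padded string and run the decoder on it, choosing each index uniformly in the current list. By (5), every o in Ω with this string is produced with probability at least $2^{-2\gamma n}$. So at most $2^{2\gamma n}$ alternatives of Ω share a string.

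By Hoeffding's inequality, at most $2^{R-2\eta^2n}$ strings of length R have at most R/2 − ηn ones. Therefore

$$\Pr_{o\sim p}\big(\mathrm{len}(\varphi,o)\le R/2-\eta n\big)\le2^{4\gamma n-2\eta^2n}=2^{-\eta^2n}.\tag{7}$$

By (2), R/2 − ηn ≥ (h(λ)/2 − 3η/2)n. For large n we conclude that

$$NMCL_p(\varphi)\ge h(\lambda)/2-2\eta\ge h(\ell)/2-\varepsilon.\qquad\square$$

Suppose that a polynomial-time algorithm always returns a sequential CP-net, and achieves h(ℓ)/2 − 2ε whenever an acyclic CP-net achieves ℓ. We could estimate the NMCL of its output by sampling the Bayesian network, and so decide the problem of Proposition 2. Thus, unless the Unique Games Conjecture fails or NP ⊆ BPP, the curve h(ℓ)/2 cannot be improved at any point.

In the same sense, the best additive guarantee is

$$\max_\ell\big(h(\ell)/2-\ell\big)=\tfrac12\log\tfrac54\approx0.161,$$

where the maximum is attained at ℓ = 1/5. Clustering does not help either. By (7) and a union bound, the lower bound of the NO case still holds if each alternative is coded by the best of $2^{\eta^2n/2}$ sequential CP-nets.

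### 5.3 Learning from sales alone

Without a Bayesian network, even the guarantee h(ℓ)/2 is out of reach.

**Proposition 3.** *For every ε > 0 there is a k such that, for every integer c ≥ 1, the following is UG-hard. Given a sales history D over n boolean attributes, distinguish between:*

- *YES: some acyclic CP-net with at most k parents per node has $NMCL_D\le\varepsilon$ and $L(\varphi)+L(D|\varphi)\le\varepsilon n|D|$;*
- *NO: every acyclic CP-net with at most c log n parents per node has $NMCL_D\ge1/2-\varepsilon$, and every acyclic CP-net has $L(\varphi)+L(D|\varphi)\ge10^{-4}n|D|$.*

*Proof.* **The sales history.** Choose 0 < η ≤ min(ε/5, 1/24) with h(4η) < ε. Let G and Δ be given by Lemma 1 with δ = η. Choose w such that θ = Pr(Bin(w, η) ≤ 4) satisfies $\theta^{\eta/\Delta}\le1/8$, and put k = wΔ.

Give each vertex a block of b = N² attributes, so that n = N³. Each attribute X of a block v has an *equation*, which is a list of *slots*. One slot holds X. For each arc u → v, w further slots hold independent uniform attributes of the block u. Let $a_X\in\mathbb F_2^n$ be the sum modulo 2 of the unit vectors of these slots.

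Compute a maximal set I of attributes whose vectors $a_X$ are linearly independent. To sample from p, draw independent bits $z_X$ for X in I, each equal to 1 with probability η. Then draw a uniform solution o of the system $\langle a_X,o\rangle=z_X$, X ∈ I. Let D consist of $m=n^{c+1}$ independent samples.

There are $2^{n^c+O(\log^2n)}$ choices of an attribute, at most c log n parents and a table. By Hoeffding's inequality, with probability 1 − o(1), the quantities $NMCL_D$ and $NMCL_p$ differ by at most η for all acyclic CP-nets with at most c log n parents per node.

**The YES case.** Let A be an acyclic set of at least (1−η)N vertices. The vectors of the attributes in its blocks form a triangular system, so |I| ≥ (1−η)n. At least (1−2η)n attributes thus belong both to I and to a block of A. Let each of them prefer the parity of the other slots of its equation, and give the remaining attributes no parents.

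This CP-net is acyclic, with $NMCL_p\le3\eta$ and $NMCL_D\le4\eta$. By concavity of h, its cost is at most (h(4η) + o(1))mn ≤ εmn.

**The NO case: two properties.** With probability 1 − o(1), both of the following hold.

1. In any set of r equations with 1 ≤ r ≤ √N, at most 4r − 2 slots share their attribute with another slot of the set.
2. For every arc u → v and every set Γ of at least ηb attributes of u, at most ηb/Δ equations of v have at most four slots in Γ.

For the first property, expose the r own slots, which are distinct, and then the at most rk random slots. Each random slot repeats an earlier attribute with probability at most r(k+1)/b. A failure requires at least 2r repetitions, so its probability is at most

$$\sum_{1\le r\le\sqrt N}\Big(\frac{en}{r}\Big)^r2^{rk}\Big(\frac{r(k+1)}{b}\Big)^{2r}=\sum_{1\le r\le\sqrt N}\Big(\frac{e\,2^k(k+1)^2r}{N}\Big)^r=o(1).$$

The second property fails with probability at most $N\Delta\,4^b\theta^{\eta b/\Delta}=o(1)$.

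**Most attributes are unpredictable.** Fix an acyclic CP-net φ and a topological order of it. Initially all attributes are *live* and Q is empty. A slot is live if its attribute is. As long as a live attribute remains, apply the first applicable rule below.

- (a) If a block has some live attributes, but fewer than ηb, kill them.
- (b) If an equation has between one and four live slots, kill their attributes.
- (c) Add the earliest live attribute to Q, and kill it.

Rule (a) kills at most ηn attributes. Rule (b) applies at most once to each equation, and we split its applications into two kinds.

Consider first the applications to equations of v made while a given in-neighbour u still has live attributes. Let Γ be the live part of u at the last of them. Since rule (a) did not apply, |Γ| ≥ ηb. All these equations have at most four slots in Γ, so there are at most ηb/Δ of them. Over all arcs, such applications kill at most 4ηn attributes.

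In any other application to an equation of v, all the in-neighbours of v are already dead, and only an attribute of v is killed. Such a block dies strictly after all its in-neighbours. These blocks therefore form an acyclic set, and contain at most ηn attributes. Altogether, |Q| ≥ (1−6η)n.

Let X be in Q, and let a be a vector whose last nonzero coordinate in the order is X. When X enters Q, it is the only live attribute in the support of a. Suppose that a is a sum of at most √N of the vectors $a_Y$. Let r ≥ 1 be the number of the corresponding equations that have a live slot at that time. Each of these has at least five live slots. By the first property, at least 5r − (4r−2) ≥ 3 live attributes survive in the sum, a contradiction.

Now $E_p[(-1)^{\langle a,o\rangle}]$ equals $(1-2\eta)^j$ if a is the sum of j distinct vectors indexed by I, and equals 0 if a is outside their span. So it is at most $(1-2\eta)^{\sqrt N}$. Let P be a set of attributes that precede X, and let f be a ±1-valued function of o[P]. Expanding f into parities gives

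$$\big|E_p[(-1)^{o[X]}f(o[P])]\big|\le2^{|P|}(1-2\eta)^{\sqrt N}.\tag{8}$$

Let $\xi_X(o)$ be −1 if o violates X, and 1 otherwise. If φ has O(log n) parents per node, (8) gives $E_p[\xi_X]=o(1)$ and $E_p[\xi_X\xi_Y]=o(1)$, uniformly over distinct X and Y in Q. For the second estimate, apply (8) to the later of the two attributes. With at most c log n parents, we obtain

$$NMCL_D(\varphi)\ge(1-6\eta)/2-\eta-o(1)\ge1/2-\varepsilon.$$

**The description length.** Put α = 10⁻⁴ and $t_X=2^{|Pa(X)|}$. We may assume that L(φ) < αmn. Then the average of the $t_X$ is at most αm, and every node has O(log n) parents.

By Hoeffding's inequality and a union bound, with probability 1 − o(1), all pairs of such tables satisfy

$$\big|E_D[\xi_X\xi_Y]-E_p[\xi_X\xi_Y]\big|\le\sqrt{2(t_X+t_Y+\log^3n)/m}.$$

By concavity of the square root,

$$E_D\Big[\Big(\frac1n\sum_{X\in Q}\xi_X\Big)^2\Big]\le\sqrt{4\alpha}+o(1)\le\frac1{32}.$$

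So at least half of D satisfies $|\sum_{X\in Q}\xi_X|\le n/4$. At most n/4 attributes lie outside Q, so these alternatives have a code length between n/4 and 3n/4. Each of them contributes at least n/2 bits to L(D|φ). Hence L(D|φ) ≥ mn/4 ≥ αmn. □

Thus, under the conjecture, a sales history can be almost perfectly explained by a CP-net with few parents, while it is hard to find any acyclic CP-net with small tables that does noticeably better than tossing a coin for each attribute.

## 6 Conclusion and perspectives

For boolean attributes, and under the Unique Games Conjecture, we have determined how well the NMCL can be minimized in polynomial time in two settings. From sales alone, the best guarantee for acyclic CP-nets with O(log n) parents is the trivial 1/2. From an exact Bayesian network, the best guarantee for sequential CP-nets is h(ℓ)/2, and the plain conversion attains it. This gives the conversion the theoretical support that Gimenez and Mengin [2024] asked for.

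Our results concern code length rather than recommendation accuracy, and the hard distributions are not required to be monotone with respect to a CP-net. Two questions remain open. The first is the exact curve for larger domains. The second is whether the NO case of Proposition 2 can be extended to all preference relations. If it cannot, cyclic CP-nets that are not sequential would be natural candidates for improving on the conversion.
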